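# Classical Certificates for Two-Literal Pauli Assertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Program logics for quantum error correction combine signed Pauli strings by the connectives of quantum logic, where disjunction is the span of subspaces. We ask how the complexity of these assertions depends on the number of literals in a disjunction. We prove that satisfiability of a conjunction of two-literal clauses is NP-complete. The strings may have any weight, the clauses need not commute, and no spectral gap is promised. Membership in NP follows from a normal form: every satisfiable formula has a model that is Clifford-equivalent to a tensor product of W-type states, magic cat states, and states on at most six qubits. With three literals per clause, satisfiability is PSPACE-complete. Finally, we show that entailment from a stabilizer state to the negation of a two-literal formula is $\mathsf{C_=P}$-hard.

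## 1 Introduction

Stabilizers are the usual way to specify quantum error correcting (QEC) programs. A conjunction of signed Pauli strings describes a code space, and Gaussian elimination decides entailment between such conjunctions. Several program logics build on this [19, 22].

Conjunctions do not suffice for reasoning backwards through a measurement. Huang, Zhou, Fang, Zhao and Ying [13] therefore close Pauli atoms under the connectives of Birkhoff–von Neumann logic [2]. They reduce the verification conditions of many codes to classical formulas, and they note that quantum logic itself has no counterpart of an SMT solver.

We ask where the reach of classical solvers ends. Let *Pauli $k$-SAT* be the problem of deciding whether some state satisfies a conjunction of clauses $P_1\vee\dots\vee P_k$, where the $P_j$ are signed Pauli strings. If all strings are diagonal, a literal is a parity constraint, and the problem is NP-complete for every $k\ge2$ [1]. **At which $k$ does noncommutativity begin to add complexity?** The answer is three, unless $\mathsf{NP}=\mathsf{PSPACE}$.

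**Technical challenge.** There are two obstacles to placing Pauli 2-SAT in NP.

- *Models need not be stabilizer states.* Two-literal formulas can force non-stabilizer states on arbitrarily many qubits (Section 2.2). It is not clear in advance that any model has a short description.
- *There is no locality or common basis.* A clause may touch every qubit. It is the fixed space of a Clifford conjugate of $CZ$, and these conjugates need not be monomial in a common basis.

**Contributions.** The resulting classification is as follows.

| Literals per clause | Diagonal strings (known) | Arbitrary signed Pauli strings |
|---|---|---|
| 1 | in P | in P (known) |
| 2 | NP-complete | **NP-complete** |
| 3 or more | NP-complete | **PSPACE-complete** |

- *A normal form for models* (Sections 3 and 4). Every satisfiable two-literal formula has a model that, after a Clifford unitary, factors into states from two explicit families and a fixed finite list.
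- *Classical certificates* (Section 5). The normal form can be checked exactly in polynomial time. Hence Pauli 2-SAT reduces to Boolean SAT.
- *Limits* (Section 5). Three literals already give the complexity of arbitrary assertions over signed Pauli strings. With two literals, entailment from a stabilizer precondition is hard for exact counting.

**Comparison to existing works.** Bravyi's quantum 2-SAT [3] restricts each constraint to two *qubits* and is in P. Chen et al. [5] showed that its satisfiable instances have a model that is a product of one- and two-qubit states. Our normal form is an analogue for two *literals*.

The closest NP upper bound we know is that of Ni, Buerschaper and Van den Nest [17] for XS-stabilizer groups, whose elements are monomial in the computational basis. To our knowledge, Pauli 2-SAT has not been studied, and only the generic PSPACE bound was available for it. Its membership in NP is our main result.

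Fefferman and Lin [10] proved that frustration-freeness of local Hamiltonians is PSPACE-complete. Our PSPACE-hardness proof is a clock construction of the familiar kind. Its purpose is to show that three Pauli literals suffice.

## 2 Motivating example: Formulas without stabilizer models

### 2.1 Basic Notations and Concepts

*Assertions.* A *literal* on $n$ qubits is $\pm$ a tensor product of $I,X,Y,Z$. It denotes its $+1$-eigenspace, and we call it *true* there and *false* on its $-1$-eigenspace. As in [13], the connectives $\wedge,\vee,\neg$ denote intersection, span and orthocomplement. The implication $A\Rightarrow B$ abbreviates $\neg A\vee(A\wedge B)$, and entailment $\models$ is inclusion. We do not allow the linear combinations of strings that [13] uses for $T$ gates.

A *$k$-CNF* is a conjunction of disjunctions of at most $k$ literals. A *model* is a nonzero vector in the subspace it denotes. States need not be normalized, but $\langle P\rangle$ is the normalized expectation.

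*Points.* Pauli operators modulo phases form the symplectic space $E=\mathbb F_2^{2n}$, in which orthogonality means commutation. Its nonzero vectors are *points*. We write $a$ or $\bar A$ for the point of a non-scalar literal $A$. A subspace is *isotropic* if it is orthogonal to itself.

*Clifford coordinates.* Two lists of literals with independent points and the same commutation relations are conjugate under a Clifford unitary. We use this freely to choose coordinates. In particular, two anticommuting literals *generate a qubit*. That qubit is *pure* in a state if the state is a product across it.

A state *has a stabilizer* if it is an eigenvector of a non-scalar literal. It is *decomposable* if it is a nontrivial tensor product in some Clifford coordinates. On two or more qubits, a state with a stabilizer is decomposable.

### 2.2 Two families of states

Let $|y|$ be the Hamming weight of $y$, and let $e_j$ be the $j$-th unit vector. For $k\ge2$ and $c\in\{0,\pm1,\pm\mathrm i\}$, define

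$$
\eta_{k,c}=|0^k\rangle+\sum_{j=1}^k|e_j\rangle+c\,|1^k\rangle,
\qquad
\kappa_k=\sum_{y\in\{0,1\}^k}\mathrm i^{\lfloor |y|/2\rfloor}|y\rangle .
$$

Up to a Clifford unitary and one ancilla, $\eta_{k,0}$ is the W state and $\kappa_k$ is the magic cat state of [18].

Put $\hat Z_j=\prod_{l\ne j}Z_l$, which is true when the bits other than $j$ have even parity. Comparing amplitudes at $y$ and $y+e_j$ shows that $\eta_{k,0}$ and $\kappa_k$ are, up to scalars, the only models of

$$
\bigwedge_j(-\hat Z_j\vee X_j)\wedge\bigwedge_{j<l}(Z_j\vee Z_l)
\qquad\text{and}\qquad
\bigwedge_j\big((-\hat Z_j\vee X_j)\wedge(\hat Z_j\vee Y_j)\big),
\tag{1}
$$

respectively. For $k=2$, the first formula forces $|00\rangle+|01\rangle+|10\rangle$. A stabilizer tableau alone therefore cannot describe a model.

Two-literal clauses also arise from the measurement rule of [13], whose precondition has the form $(P\wedge A_0)\vee(\neg P\wedge A_1)$. If $A_0$ and $A_1$ are conjunctions of literals commuting with $P$, this equals the 2-CNF $\bigwedge_{Q\in A_0}(-P\vee Q)\wedge\bigwedge_{Q\in A_1}(P\vee Q)$.

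## 3 A Calculus for Two-Literal Clauses

### 3.1 Clauses as reflections

The complement of $P\vee Q$ is $(-P)\wedge(-Q)$. The clause is therefore trivially true if $P$ and $Q$ anticommute. If their images in $E$ are dependent, it is equivalent to one literal, possibly $\pm I$. The remaining clauses have a symmetric description.

**Definition 3.1 (Line).** A *line* is a triple $S=[A,B]=\{A,B,AB\}$, where $A$ and $B$ are commuting literals with distinct points. It stands for the clause $\neg A\vee\neg B$. Put

$$\Pi_S=\tfrac14(I+A+B+AB),\qquad R_S=I-2\Pi_S .$$

A state $\psi$ satisfies $S$ iff $\Pi_S\psi=0$, or equivalently $R_S\psi=\psi$, or equivalently

$$\langle A\rangle+\langle B\rangle+\langle AB\rangle=-1.\tag{2}$$

The reflection $R_S$ acts as $I$ where $A$ is false and as $-B$ where $A$ is true. A literal $P$ commutes with all three members of $S$ or with exactly one. Direct multiplication gives

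$$
R_SPR_S=\begin{cases}P&\text{if $P$ commutes with }S,\\ -PA&\text{if $A$ is the only member of $S$ commuting with }P.\end{cases}\tag{3}
$$

The three points of a line span an isotropic plane. The *rank* of two lines is the rank of the symplectic pairing between their spans. Lines of rank 0 are *orthogonal*, and lines of rank 2 are *opposite*.

### 3.2 Inference rules

**Lemma 3.2.** Let $\psi$ have no stabilizer, and let $D$ be the set of all lines it satisfies. The group $G$ generated by the $R_S$ with $S\in D$ fixes $\psi$ and permutes $D$. Moreover:

- **(Pencil)** Distinct lines of $D$ have distinct spans. If $[A,B],[A,B']\in D$ are distinct, then $B$ and $B'$ commute and $[A,-BB']\in D$. We call these three lines a *pencil*.
- **(Res)** Let $S,T\in D$ have rank 1, and let $A\in S$ and $A'\in T$ be the literals commuting with the other line. Then either $A'=-A$, or $[A,A']\in D$ and $S$ belongs to a pencil.
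- **(Opp)** Opposite lines $S=\{A_j\}$ and $T=\{B_j\}$ of $D$ have a unique *matching* in which $A_j$ commutes only with $B_j$. Matched literals are $G$-conjugate, and $S\circ T=\{-A_jB_j\}$ belongs to $D$.

*Proof.* The first assertion is immediate. For every $[A,B]\in D$, the vector $(I+A)\psi$ is nonzero and is fixed by $-B$.

Distinct lines with the same span have the form $[A,B]$ and $[A,-B]$, which is thus impossible. In the rest of (Pencil), both $-B$ and $-B'$ fix $(I+A)\psi$. So they commute, and $BB'$ fixes that vector too.

For (Res), write $S=[A,B]$ and $T=[A',B']$. The anticommuting literals $-B$ and $-B'$ both fix $(I+A)(I+A')\psi$, so this vector is zero. Hence $A'\neq A$. If also $A'\ne-A$, then $[A,A']$ is a second line of $D$ through $A$.

For (Opp), Eqn. (3) gives $R_SB_jR_S=-A_jB_j=R_TA_jR_T$. ∎

## 4 A Normal Form for Models

**Theorem 4.1 (Normal form).** There is a finite set $\mathcal E$ of states, each on at most six qubits and with algebraic amplitudes, such that every satisfiable 2-CNF has a model

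$$C(\varphi_1\otimes\dots\otimes\varphi_r).$$

Here $C$ is a Clifford unitary, and each $\varphi_j$ belongs to $\mathcal E$ or is one of the states $\eta_{k,c}$ and $\kappa_k$.

Call a satisfiable 2-CNF *prime* if none of its models is decomposable. Appendix B reduces Theorem 4.1 to the following statement, by choosing a model with as many tensor factors as possible.

**Theorem 4.2 (Prime formulas).** A prime 2-CNF on $n\ge7$ qubits has a model that is Clifford-equivalent to some $\eta_{n,c}$ or to $\kappa_n$.

The proof studies a minimal subspace $W\subseteq E$ invariant under the clause reflections. If $W=E$, every literal in a line has expectation $-1/3$, and this forces $n\le6$. Otherwise $W$ is isotropic, and the reflections act on it as transvections. Eqn. (2) demands a strongly biased literal in each line, which rules out the large transvection groups. What remains is a symmetric group, and it produces the two families. The full proof is in Appendix A.

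## 5 Complexity of Satisfiability and Entailment

**Theorem 5.1.** Pauli 2-SAT is NP-complete.

*Proof.* Hardness holds already for diagonal strings [1, Remark 3.9]. For example, "exactly one of bits $1,2,3$ is set" is the conjunction of $-Z_1Z_2Z_3$ and the three clauses $Z_j\vee Z_l$.

A certificate consists of the tableau of $C$ and the names of the factors in Theorem 4.1. The verifier checks Eqn. (2) for each line, and $\langle P\rangle=1$ for each single literal $P$. After conjugation by $C$, each expectation is a product of Pauli expectations in the factors.

For factors in $\mathcal E$, these expectations are tabulated. For $\eta_{k,c}$, they are sums of at most $k+2$ terms. For $\kappa_k$, the contribution of $y$ depends only on the numbers of ones of $y$ at the $I$, $X$, $Y$ and $Z$ positions of the string. This gives a sum of $O(k^4)$ terms with binomial coefficients. All arithmetic is exact, in one fixed number field, on numbers of polynomial length. ∎

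Signs $(-1)^b$ depending on Boolean variables, as in [13], do not change this bound, since the certificate can include their values.

**Theorem 5.2.** Pauli $k$-SAT is PSPACE-complete for every $k\ge3$. So is entailment between arbitrary assertions built from literals with $\wedge,\vee,\neg,\Rightarrow$.

By Theorem 5.1, validity of $\bigvee_j(P_j\wedge Q_j)$ is coNP-complete. In classical logic, a precondition could be absorbed into such a disjunction. In quantum logic it changes the problem.

**Proposition 5.3.** It is $\mathsf{C_=P}$-hard to decide whether
$$g_1\wedge\dots\wedge g_n\models\bigvee_j(P_j\wedge Q_j),$$
where the $g_l$ define a stabilizer state and the $P_j,Q_j$ are literals.

Both statements are proved in Appendix C.

## 6 Related Work

*Satisfiability in quantum logics.* Herrmann and Ziegler [12] and Dawar and Shah [7] study satisfiability where the variables range over subspaces or projectors. Here the subspaces are given succinctly and the state is unknown. Ying [23] proposes SAT and SMT solving for Hermitian quantum predicates. Broadbent et al. [4] prove QMA-completeness of a promise problem whose terms are local stabilizer projectors.

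*States with Clifford symmetry.* Erew and Goldstein [9] study the magic of states fixed by Clifford subgroups. Describing fixed vectors through orbits of basis states, as in Appendix A.4, is the idea behind Van den Nest's monomial formalism [21].

*Groups generated by root elements.* Sorting pairs of generators as in Lemma 3.2, and shortening cycles by conjugation, are standard methods in this theory. See Timmesfeld [20] and Kantor [14]. Our construction of an invariant form from transvections is also standard; compare [8, Proposition 3.4]. The group-theoretic results we rely on are stated in Appendix A.1.

## 7 Discussion and Future Works

Two-literal Pauli formulas have classical certificates even though their models can be highly entangled non-stabilizer states. The results have some limitations. They concern signed Pauli strings only. The hardness results are worst-case statements and do not apply to the structured verification conditions solved in [13]. We leave three questions open.

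1. *Determining the exceptional states.* We have not listed $\mathcal E$ or shown that six qubits are needed.
2. *Entailment with two literals.* We have no upper bound below PSPACE for the problem in Proposition 5.3, or for entailment between two 2-CNFs.
3. *A practical encoding.* The reduction to Boolean SAT is polynomial, but we have not optimized or implemented it.

## A Proof of Theorem 4.2

### A.1 Cited results

**(G1) Baer–Suzuki [11].** If an element of a finite group generates a 2-group with each of its conjugates, then it lies in a normal 2-subgroup. A normal 2-subgroup acts trivially on every irreducible module over $\mathbb F_2$.

**(G2) McLaughlin [15]; see also [8, Theorem 1.4].** A symplectic transvection is a map $w\mapsto w+(a,w)a$, and $a$ is its *centre*. For $m\ge4$, an irreducible subgroup of $Sp_m(2)$ generated by transvections has one of two types.

- *Symmetric type:* $\mathrm{Sym}(N)$ with $N\in\{m+1,m+2\}$. It acts on the even-weight vectors of $\mathbb F_2^N$, modulo $1^N$ if $N$ is even. The centres are the vectors $e_i+e_j$.
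- *Classical type:* $Sp_m(2)$ or $O_m^-(2)$ with $m\ge6$, or $O^+_m(2)$ with $m\ge8$.

The groups $Sp_4(2)$, $O_4^-(2)$ and $O_6^+(2)$ are of symmetric type. In all cases the transvections form one conjugacy class.

**(G3) Cooperstein [6].** The least index of a proper subgroup is $2^{m-1}-2^{m/2-1}$ in the simple groups $Sp_m(2)$ ($m\ge6$) and $\Omega_m^+(2)$ ($m\ge8$). It is one less in $\Omega^-_m(2)$ ($m\ge6$). Thus a faithful permutation representation of a group of classical type has degree at least $\frac{27}{64}2^m$.

### A.2 Restrictions on a prime formula

Fix a prime formula on $n\ge7$ qubits. Its models have no stabilizer, so its nontrivial clauses are lines. Extend these to a maximal satisfiable set $D$ of lines.

In the rest of Appendix A, "line" means a member of $D$, and "model" means a model of $D$. Every model is indecomposable and satisfies exactly the lines in $D$. Hence Lemma 3.2 applies.

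**Lemma A.1.** No point is orthogonal to all lines, so the lines span $E$. The set $D$ is not the union of two nonempty, mutually orthogonal subsets.

*Proof.* A literal commuting with all lines preserves the space of models and has an eigenvector in it. This proves the first claim. Two mutually orthogonal subsets would span complementary nondegenerate subspaces. They would act on disjoint sets of qubits in suitable coordinates, giving a product model. ∎

**Lemma A.2.** In no Clifford coordinates does a model have the form $\psi=|000\rangle\varphi+|{+}{+}{+}\rangle\varphi'$.

*Proof.* Suppose it does, and call the summands $\psi_0$ and $\psi_+$. By indecomposability, $\varphi$ and $\varphi'$ are linearly independent, and neither summand is a model. So some line $S$ is *linking*, meaning that
$$\xi=\Pi_S\psi_0=-\Pi_S\psi_+\ne0 .$$
Write the members of a line as $P_j\otimes Q_j$, with $P_j$ on the first three qubits. Hadamard gates on these qubits exchange the roles of $\varphi$ and $\varphi'$.

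*Step 1. A linking line $S$ commutes with a literal $Q_S$ on the last $n-3$ qubits such that some operator $\alpha+\beta Q_S$ maps one of $\varphi,\varphi'$ to the other.*

Let $N_0$ and $N_+$ be the groups of products of $Z_1,Z_2,Z_3$, and of $X_1,X_2,X_3$, that commute with $S$. Each has dimension at least 1. Both fix $\xi$, so they commute with each other, and $\dim N_0+\dim N_+\le3$. By symmetry, assume $\dim N_0=1$.

Then $|000\rangle$ and the $P_j|000\rangle$ are four distinct basis states up to phase. The $|000\rangle$ component of $\xi$ shows that $\varphi$ is a linear combination of $\varphi'$ and the $Q_j\varphi'$. Each nontrivial element of $N_+$ fixes $\xi$. It must therefore be the $X$-part of some $P_j$, and $Q_j\varphi\propto\varphi$ for that $j$.

If $\dim N_+=2$, this holds for all $j$. So the $Q_j$ commute, and $\xi$ is a three-qubit state tensored with $\varphi$. Exactly one $P_j$, say $P_1$, commutes with $X_1,X_2,X_3$. Hence
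$$\langle{+}{+}{+}|\xi=-\tfrac14(I\pm Q_1)\varphi'$$
is a multiple of $\varphi$. It is nonzero because $\langle\psi_+|\xi\rangle=-\|\xi\|^2$. Take $Q_S=Q_1$.

If $\dim N_+=1$, say $Q_1\varphi\propto\varphi$. By symmetry, $\varphi'$ is also a linear combination of $\varphi$ and the $Q_j\varphi$. If the $Q_j$ anticommuted, they would generate a qubit pure in $\varphi$, and $\psi$ would have a four-qubit factor. So they commute, and $\psi$ is an eigenvector of $Q_1$. Thus $Q_1$ is scalar and $Q_3=\pm Q_2$. Take $Q_S=Q_2$.

*Step 2. All the $Q_S$ agree up to sign.*

Fix one of them, $Q$, and assume by symmetry that $\varphi=(\alpha+\beta Q)\varphi'$. By independence, $\beta\ne0$ and $Q$ is non-scalar.

A stabilizer of $\varphi'$ commuting with $Q$ would be a stabilizer of $\psi$. If $Q$ and an anticommuting literal generated a qubit pure in $\varphi'$, then $\psi$ would have a four-qubit factor. Both are impossible. In particular, $\varphi'$ has no stabilizer.

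For another linking line $T$, we can also write $\varphi=(\alpha'+\beta'Q_T)\varphi'$ with $\beta'\ne0$. Indeed, a relation in the other direction can be inverted, since $\varphi'$ is not an eigenvector of $Q_T$. So $\varphi'$ is an eigenvector of $\beta Q-\beta'Q_T$.

If $Q$ and $Q_T$ anticommute, their qubit is then pure in $\varphi'$. If they commute and $Q_T\neq\pm Q$, then $\varphi'$ is an eigenvector of $QQ_T$. Hence $Q_T=\pm Q$, and both nonzero vectors $(I\pm Q)\psi$ satisfy every linking line.

*Step 3. One of $(I\pm Q)\psi$ is a model.*

Let $T$ be a non-linking line, so that $\Pi_T\psi_0=\Pi_T\psi_+=0$. Let $J$ be the set of $j$ for which $P_j$ commutes with $X_1,X_2,X_3$, and move the signs of these $P_j$ into the $Q_j$. The operator
$$M=\langle{+}{+}{+}|\Pi_T|{+}{+}{+}\rangle=\tfrac14\Big(I+\sum_{j\in J}Q_j\Big)$$
annihilates $\varphi'$, so $|J|$ is 1 or 3. If $|J|=1$, then $M=0$, because $\varphi'$ has no stabilizer. If $|J|=3$, then $M\varphi=\sqrt8\,\langle{+}{+}{+}|\Pi_T\psi_0=0$. In both cases $\Pi_T$ annihilates $|{+}{+}{+}\rangle\varphi$, and hence $Q\psi_+$.

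If $\alpha+\beta Q$ is singular, one of $(I\pm Q)\psi$ equals $(I\pm Q)\psi_+$ and is a model. Otherwise the same argument with $\varphi$ and $\varphi'$ exchanged gives $\Pi_TQ\psi_0=0$, and both are models. Either way a model has a stabilizer, a contradiction. ∎

**Lemma A.3.** Every pencil contains a line that has no opposite line.

*Proof.* Suppose that each line of a pencil $S_1,S_2,S_3$ through the literal $A$ has an opposite line. A line $U$ not orthogonal to $a$ has a unique point $u\perp a$, and $U$ is opposite to $S_j$ iff $u\not\perp S_j$. So $U$ is opposite to none or two of the $S_j$.

After renumbering, we can choose $U$ opposite to $S_1$ but not $S_2$, and $U'$ opposite to $S_2$ but not $S_1$. Let $u$ and $u'$ be their points orthogonal to $a$.

The lines $S_1$ and $U'$ have rank 1. Let $b\ne a$ be the point of $S_1$ orthogonal to $U'$. We have $u'\ne b$, because $u'\not\perp S_2$. By (Res) and (Pencil), there are lines with spans $\operatorname{span}(b,u')$ and $\operatorname{span}(b,u'+a)$.

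Since $u\not\perp b$, some point $a'\ne u$ of $U$ is orthogonal to $b$. As $a'\not\perp a$, one of the two new lines, say $L$, is orthogonal to $a'$. Then $R_L$ fixes the literal $A'\in U$ over $a'$. It sends $u$ to $u+l$, where $l\in u'+\operatorname{span}(a,b)$ and $l\perp u,a,a'$. So $A'$ lies on lines through $u$ and through $u+l$.

For $j=1,2$, let $b_j$ be the point of $S_j$ orthogonal to $a'$. The pairs $(a,a')$, $(b_1,u)$ and $(b_2,l)$ form a symplectic basis of three qubits. For a model $\psi$, the vector $(I+A)\psi$ is an eigenvector of the literals over $a,b_1,b_2$. Likewise $(I+A')\psi$ is an eigenvector of those over $a',u,l$.

In suitable coordinates, therefore, $\langle0|_1\psi=|00\rangle\varphi$ and $\langle+|_1\psi=|{+}{+}\rangle\varphi'$. This means
$$\psi=\sqrt2\,|{-}00\rangle\varphi+\sqrt2\,|1{+}{+}\rangle\varphi' .$$
A Clifford gate on the first qubit now contradicts Lemma A.2. ∎

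Consider the graph on $D$ in which opposite lines are adjacent. Composing matchings along a closed walk permutes the literals of its first line. We call this permutation the *holonomy* of the walk.

**Lemma A.4.** Suppose no two lines have rank 1. Then the graph is connected, and one of the following holds.

1. Some triangle has a 3-cycle as holonomy.
2. The literals of each line can be given three distinct colours that all matchings respect. The points of each colour span a $G$-invariant isotropic subspace.

*Proof.* Connectivity follows from Lemma A.1.

Consider a triangle $S=\{A_j\}$, $T=\{B_j\}$, $U=\{C_j\}$ with holonomy $\pi$. Label it so that $A_j,B_j$ are matched, as are $B_j,C_j$ and $C_j,A_{\pi(j)}$. Then $C_j$ commutes with $S\circ T$ iff $\pi(j)=j$. A transposition would thus give a pair of rank 1. So if (1) fails, every triangle has trivial holonomy.

In that case, a shortest closed walk with nontrivial holonomy would be an induced cycle $S_1,S_2,S_3,S_4,\dots$ of length at least 4. The line $S_2\circ S_3$ is opposite to each of $S_1,\dots,S_4$. Substituting it for $S_2,S_3$ shortens the walk without changing its holonomy, a contradiction.

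So all holonomies are trivial, and the colouring exists. Literals of one colour commute, because their lines are orthogonal or the literals are matched. Their span is invariant by Eqn. (3). ∎

Now fix a minimal nonzero $G$-invariant subspace $W\subseteq E$. Call a line *moving* if it is not orthogonal to $W$. By Eqn. (3), a line that is not orthogonal to an invariant subspace has a point in that subspace.

**Lemma A.5.** No pencil consists of three moving lines. Either $W=E$ or $W$ is isotropic.

*Proof.* Write $R_S=1+\nu_S$ on $E$, so that $\nu_S^2=0$. If $S$ and $T$ have rank at most 1, then $\nu_S\nu_T\nu_S=\nu_T\nu_S\nu_T=0$. The two reflections then generate a 2-group on $E$. By (G1), a line with no opposite line acts trivially on $W$, so it is not moving. Lemma A.3 gives the first claim.

By minimality, $W$ is isotropic or nondegenerate. Suppose it is nondegenerate. If a line $S$ had points $a\in W$ and $b\in W^\perp$, any $w\in W$ with $w\not\perp a$ would give $R_Sw=w+b\notin W$. So each line is orthogonal to $W$ or to $W^\perp$. Lemma A.1 forces $W=E$. ∎

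### A.3 The case $W=E$ is impossible

Suppose $W=E$. Then every line is moving, and there are no pencils. Fix a model $\psi$.

**Step I: No two lines have rank 1.** Call a point $a$ *shared* if both $A$ and $-A$ lie on lines. By (Res), two lines of rank 1 meet in a shared point. It suffices to show that there are no shared points.

Let $A\in S$ and $-A\in T$. By the proof of Lemma A.5, some line $U$ is opposite to $S$. It is not orthogonal to $T$.

If $U$ and $T$ had rank 1, then $T$ would contain the negatives of a literal of $S$ and of a literal of $U$. All three lines would act on the same two qubits. The vector forbidden by $T$ would be orthogonal to the two independent vectors forbidden by $S$ and $U$. So $\psi$ would have a two-qubit factor.

Hence $U$ is opposite to $T$. By (Opp), $A$ and $-A$ are conjugate, so $\langle A\rangle=0$. Eqn. (2) now shows that a line has at most one shared point, since otherwise its third literal would have expectation $-1$.

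Suppose shared points $a\in S$ and $a'\in S'$ were not orthogonal. If $S,S'$ have rank 1, they meet in a second shared point of $S$. If they are opposite, the point of $S$ matched to $a'$ is a second shared point of $S$. So the shared points span an invariant isotropic subspace, which must be zero.

**Step II: Frames.** Alternative (2) of Lemma A.4 contradicts $W=E$, so some triangle has a 3-cycle as holonomy. Consequently all literals of all lines are conjugate, and each has expectation $-1/3$.

Let $K$ be a one-qubit Clifford gate with $X\mapsto Y\mapsto Z\mapsto X$. Its unit eigenvectors $\tau$ and $\tau'$ have Bloch vectors $\pm(1,1,1)/\sqrt3$. Define the *twisted swaps*
$$\Sigma^c_{ij}=\{-P_i\,(K^cPK^{-c})_j:P=X,Y,Z\},\qquad c\in\mathbb Z_3 .$$
The reflection of $\Sigma^c_{ij}$ is $K_j^c\,\mathrm{SWAP}_{ij}K_j^{-c}$. A *frame* is a set of $N\ge3$ qubits, in some Clifford coordinates, all of whose twisted swaps lie in $D$.

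Suppose $D$ contains the swaps $\Sigma^0_{ij}$ along a tree on $N$ qubits, and one $\Sigma^1_{ij}$. Then $\psi$ is invariant under permutations of these qubits and under all $K_iK_j^{-1}$. Hence
$$\psi\in V_N\otimes(\text{other qubits}),\qquad V_N=\operatorname{span}(\tau^{\otimes N},\tau'^{\otimes N}),\tag{4}$$
and the $N$ qubits form a frame.

The triangle $\Sigma^0_{12},\Sigma^0_{23},\Sigma^1_{13}$ has a 3-cycle as holonomy, and its six generators have a nonsingular commutation matrix. Our triangle has the same commutation relations after relabelling. So a frame of size 3 exists.

**Step III: How a line meets a frame.** Identify the plane of each frame qubit with $\mathbb F_4$, so that $K$ acts as multiplication by a generator $\omega$. Identify the span of a line $T$ with $\mathbb F_4$ as well. Its projection to qubit $i$ has the form $z\mapsto\alpha_iz+\beta_i\bar z$.

The rank of $T$ and $\Sigma_{ij}^c$ is the rank of the map
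$$z\mapsto(\alpha_i+\omega^{-c}\alpha_j)z+(\beta_i+\omega^{-c}\beta_j)\bar z .$$
This rank is 1 whenever both coefficients are nonzero. If the vectors $\alpha$ and $\beta$ were both nonzero, we could choose $i\neq j$ so that each coefficient vanishes for at most one $c$. That contradicts Step I.

So the projection of $T$ to the frame is zero or a one-dimensional $\mathbb F_4$-subspace. Write $T=\{P_j\otimes Q_j\}$, with $P_j$ on the frame. The three $P_j$ have a common support, whose size $w$ we call the *weight* of $T$.

If $0<w<N$, the compression of $P_j$ to $V_N$ is diagonal, with entries of modulus $3^{-w/2}$. Expectation $-1/3$ forces $w\le2$.

- If $w=2$, the compression is $\pm I/3$. So $\langle Q_j\rangle=\pm1$, the $Q_j$ are scalar, and $T$ lies inside the frame.
- If $w=1$, the $Q_j$ generate a further qubit, and $T$ is a swap with that qubit in suitable coordinates. The frame extends to size $N+1$.

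**Step IV: Every frame has size at most 4.** Some line has weight $N$. Otherwise no $\Pi_T$ has matrix elements between the two components of $\psi$ in Eqn. (4), and a nonzero component is a decomposable model.

For a line of weight $N$, let $\hat P_j$ be the compression of $P_j$ to $V_N$. Its diagonal entries are $\delta$ and $(-1)^N\delta$, with $|\delta|=3^{-N/2}$. Its off-diagonal entries have modulus $(2/3)^{N/2}$.

- If $N\ge7$, then $\|\hat P_j\|\le3^{-7/2}+(2/3)^{7/2}<1/3$, which is impossible.
- If $N=6$, the eigenvalues of $\hat P_j$ have moduli $1/3$ and $7/27$. Expectation $-1/3$ confines the frame to one eigenvector, so $\psi$ has a six-qubit factor.
- If $N=5$, the $Q_j$ generate a sixth qubit. By Eqn. (2), $\psi$ is supported in the $-1$-eigenspace of $M=\sum_j\hat P_j\otimes Q_j$ on $V_5\otimes\mathbb C^2$. Since $\operatorname{tr}M^2=12\cdot33/243<2$, this eigenspace has dimension at most 1. Again $\psi$ has a six-qubit factor.

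As $n\ge7$, a six-qubit factor is a contradiction.

**Step V: Counting qubits.** Fix a frame of size 3, with space $E_0=\mathbb F_4^3$. Its nine one-dimensional subspaces of weight 2 are those isotropic for the standard Hermitian form. They are the spans of the twisted swaps. The other twelve form four orthogonal triples: the coordinate triple, and the triples spanned by $\{(1,\omega^t,d\omega^{-t}):t\in\mathbb Z_3\}$ for $d\in\mathbb F_4^\times$.

Each triple gives the qubits of a frame. Indeed, a unitary map of $\mathbb F_4^3$ takes it to the coordinate triple. This map is symplectic and permutes the nine spans, so it is realized by a Clifford change of coordinates. A Pauli conjugation then corrects the signs of $\Sigma^0_{12},\Sigma^0_{23},\Sigma^1_{13}$.

Let $T$ be a line neither inside nor orthogonal to $E_0$. By Step III, it projects onto a member of one triple, and onto a nondegenerate plane in $E_0^\perp$. This plane depends only on the triple. To see this, use $T$ to extend the frame of that triple to size 4. A second line for the same triple has weight 1 or 2 in the new frame. Weight 1 would give a frame of size 5, so the second line lies inside it.

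Call these at most four planes $Y_1,\dots,Y_4$, with $Y_1$ belonging to the coordinate triple. The span of the lines not orthogonal to $E_0$ is $G$-invariant: the reflections of these lines preserve it, and the other reflections permute these lines. So $E=E_0+Y_1+\dots+Y_4$. Since $n\ge7$, all four planes occur and the sum is direct.

Choose lines $T_1,T_2$ for $Y_1,Y_2$, with $T_1$ projecting onto qubit 1, say. The lines $T_1$ and its conjugate by $K_1K_2^{-1}\in G$ together span a space containing the plane of qubit 1. That plane is not orthogonal to $T_2$. So we may assume that $T_1$ is opposite to $T_2$.

Now $T_1\circ T_2$ projects nontrivially to $E_0$. Its projection to $E_0^\perp$ has nonzero components in both $Y_1$ and $Y_2$, so it is none of the four planes. This is a contradiction.

### A.4 The case of isotropic $W$

Let $m=\dim W$. A moving line $S$ has exactly one literal over $W$, its *control*. Write $a_S$ for the point of the control, and $\Delta$ for the set of these points. The other two points of $S$ induce the same nonzero functional $f_S$ on $W$, and $R_Sw=w+f_S(w)a_S$.

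**Lemma A.6.** There is a nondegenerate alternating form $(\cdot,\cdot)$ on $W$ such that $f_S=(a_S,\cdot)$ for every moving line $S$.

*Proof.* Suppose $f_S(a_T)=1$ and $f_T(a_S)=0$. Then $S$ and $T$ have rank 1, and the points orthogonal to the other line are $a_S$ and some $t\notin W$ of $T$. By (Res), a second line passes through the control of $S$, with functional $f_T\ne f_S$. The resulting pencil has the nonzero functionals $f_S,f_T,f_S+f_T$, contrary to Lemma A.5.

Thus $f_S(a_T)=f_T(a_S)$ always. By minimality, $\Delta$ spans $W$, so $a_S\mapsto f_S$ extends to a bilinear form. It is alternating, invariant and nonzero, and hence nondegenerate. ∎

So $G$ induces on $W$ an irreducible group $\Gamma$ generated by symplectic transvections with centres $\Delta$. The graph on $\Delta$ defined by $(a,a')=1$ is connected, since each component spans an invariant subspace.

The joint eigenspaces $H_x$ of the literals over $W$ are indexed by an $m$-dimensional affine space $\mathcal X$ of *syndromes*. A nonmoving line fixes every syndrome. A moving line acts by $x\mapsto x+a_S(x)f_S$, where $a_S(x)=1$ if its control is true on $H_x$ and $a_S(x)=0$ otherwise. Projecting a model onto one $G$-orbit of syndromes gives zero or a model.

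**Lemma A.7.** Let an orbit $O$ support a model. In suitable coordinates, the literals over $W$ and all nonmoving lines are diagonal, and $O$ supports a model
$$\psi=\sum_{x\in O}\theta_x|y_x\rangle,\qquad |y_x\rangle\in H_x,\quad\theta_x\in\{\pm1,\pm\mathrm i\}.\tag{5}$$
The $y_x$ affinely span $\mathbb F_2^n$, the group $G$ permutes them by affine maps, and $m\ge4$.

*Proof.* Let $\sum_{x\in O}\psi_x$ be a model. Each moving reflection acts on each $H_x$ as a Pauli operator. So $\psi_x=g_x\psi_{x_0}$ for Pauli operators $g_x$ with phases in $\{\pm1,\pm\mathrm i\}$.

Let $\Lambda\supseteq W$ be the span of the points whose literals have $\psi_x$ as an eigenvector. It is independent of $x$, isotropic and $G$-invariant.

Suppose a nonmoving line has a literal over $\Lambda$. This literal is true on some $\psi_x$, because the model has no stabilizer. The other two literals are then false on that $\psi_x$. So the whole line lies in $\Lambda$.

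A line $T$ with no point in $\Lambda$ is orthogonal to $\Lambda$. It is also orthogonal to every moving line $S$. Otherwise (Res) would give a nonmoving line through $a_S$ and a point of $T$, with only one point in $\Lambda$. By Lemma A.1, no such $T$ exists. Hence all nonmoving lines lie in $\Lambda$.

Choose a stabilizer state $\varphi$ fixed by every Pauli operator that fixes $\psi_{x_0}$. Then $\sum_xg_x\varphi$ is a model. The nonmoving lines depend only on eigenvalues over $\Lambda$, which are unchanged. Each constraint from a moving line says that some Pauli operator $-g_{x'}^{-1}Bg_x$ fixes $\psi_{x_0}$, and so it holds for $\varphi$ too.

For this new model, $\Lambda$ has dimension $n$. Making it diagonal gives Eqn. (5), and its invariance makes the action on the $y_x$ affine. The $y_x$ span affinely because $\psi$ has no stabilizer. Thus $7\le n<|O|\le2^m$, and $m$ is even. ∎

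By (G2), $\Delta$ is the set of all centres of $\Gamma$ and is a single orbit. So either each $a\in\Delta$ occurs as a control with only one sign, or each occurs with both. We call these the *one-signed* and *two-signed* cases.

For a non-scalar diagonal literal $L$, let $\ell(x)\in\mathbb F_2$ be its truth value at $y_x$. The function $\ell$ is not constant on $O$. For a moving line $S$,
$$\ell(R_Sx)=\ell(x)+c_S\,a_S(x),\tag{6}$$
where $c_S=0$ if $L$ commutes with $S$ and $c_S=1$ otherwise.

**Lemma A.8.** If $\Gamma$ has classical type, or in the two-signed case, every non-scalar diagonal literal has $|\langle L\rangle|<1/3$ in the model (5). By Eqn. (2), all lines are then moving.

*Proof.* Let $\Gamma$ have classical type. Consider an affine action of $G$ whose linear part is $\Gamma$ acting on $W\cong W^*$. If its image contains a nonzero translation, then it contains all translations and is transitive. Otherwise the image is isomorphic to $\Gamma$. It is then faithful on each nontrivial orbit, since such an orbit spans affinely. By (G3), every nontrivial orbit has size at least $\frac{27}{64}2^m$.

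This bound applies to $O$. It also applies to the orbit $\Omega\subseteq l+W$ of the point $l$ of $L$, which is nontrivial by Lemma A.1. By Parseval's identity on $\mathcal X$, the squared expectations over the coset $l+W$ sum to $2^m/|O|$. They are constant on $\Omega$. Since $m\ge6$,
$$\langle L\rangle^2\le\frac{2^m}{|O|\,|\Omega|}\le\frac{64}{729}<\frac19 .$$

In the two-signed case, let $S$ and $T$ have controls $A$ and $-A$. Then $R_SR_T$ translates $\mathcal X$ by $f_a=(a,\cdot)$, so $O=\mathcal X$. By Eqn. (6),
$$\ell(x+f_a)+\ell(x)=(c_S+c_T)\,a_S(x)+c_T .$$
The $f_a$ span $W^*$, so $\ell$ has degree at most 2. Its polar form takes the value $(c_S+c_T)(a,a')$ at $(f_a,f_{a'})$. By symmetry and connectivity, $c_S+c_T$ is independent of $a$. Thus $\ell$ is either affine and nonconstant, or a nondegenerate quadratic. Accordingly $|\langle L\rangle|$ is $0$ or $2^{-m/2}\le1/4$. ∎

If all lines are moving, Lemma A.5 shows that each literal lies on at most one line. In that situation we also have:

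> (∗) Lines with distinct control points $a,a'$ are opposite if $(a,a')=1$ and orthogonal if $(a,a')=0$.

The first half is immediate. For the second, rank 1 would by (Res) give a nonmoving line through $a$ and $a'$.

Three cases remain.

#### Case I: One-signed, classical type

All lines are moving, and there is one for each $a\in\Delta$. By (∗), no two have rank 1. Matchings send controls to controls, so alternative (2) of Lemma A.4 holds, and $W$ is the span of one colour.

Let $W'$ be the span of another colour. Then $W+W'=E$, so these two isotropic subspaces are dual to each other. Hence $W'$ is also a minimal invariant isotropic subspace of classical type.

In any model, the expectation of a literal over $W$ is a convex combination of its averages over orbits that support models. By Lemma A.8, it has modulus less than $1/3$. The same argument applies to the other two colours. This contradicts Eqn. (2), so Case I does not occur.

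#### Case II: One-signed, symmetric type

Here $N\ge5$. Let $a_{ij}(x)$ be the truth value of the control over $e_i+e_j$. Eqn. (3) gives $a_{ij}+a_{jh}=a_{ih}$. So $a_{ij}(x)=z_i+z_j$ for a vector $z\in\mathbb F_2^N$, unique up to complement.

This identifies $\mathcal X$ with $\mathbb F_2^N/\{0,1^N\}$ if $N$ is odd, and with one parity class in it if $N$ is even. A line with control point $e_i+e_j$ swaps $z_i$ and $z_j$. Thus $O$ consists of the vectors of some weight $k$ with $1\le k\le N/2$, up to complement.

*If $k\ge2$, all lines are moving.* Fix one line for each pair $ij$. By Eqn. (6), swapping unequal bits $i,j$ changes $\ell$ by a constant $c_{ij}$. Moving a one from $i$ to $h$, directly or through $j$, gives $c_{ij}+c_{jh}=c_{ih}$. Hence $\ell$ is an affine function of $z$ on the vectors of weight $k$.

Two literals of a nonmoving line would therefore give $\gamma_1,\dots,\gamma_N\in\mathbb F_2^2$ whose sums over $k$-subsets miss some value $s$. The $\gamma_i$ take at least three values, or some literal of the line would be constant on $O$. After translating and renumbering them, we may assume that $\gamma_1,\gamma_2,\gamma_3$ are the three nonzero vectors.

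Every nonzero vector is one of these three, and is also a sum of two of them. So every $(k-1)$-subset and every $(k-2)$-subset of the other indices has sum $s$. This forces $\gamma_4=\dots=\gamma_N=0$ and $s=0$. But $k\le N-3$, so some $k$-subset has sum $0$, a contradiction.

*We may take $k=1$.* Suppose $k\ge2$, so that there is exactly one line $S_{ij}$ for each pair. Every line is conjugate to $S_{12}$ under the reflections $R_i=R_{S_{i,i+1}}$. Hence any nonzero vector fixed by all the $R_i$ is a model.

The space $\mathcal X$ contains a vector of weight at most 1. At weight 0 all controls are false, which would give a model with a stabilizer. So $\mathcal X$ contains $e_1,\dots,e_N$. Choose $0\ne\psi_1\in H_{e_1}$ and put $\psi_{i+1}=R_i\psi_i$. Each $R_i$ swaps $\psi_i$ with $\psi_{i+1}$ and fixes the other $\psi_j$. So $\sum_i\psi_i$ is a model with $k=1$.

*The model.* Apply Lemma A.7 to the orbit with $k=1$. Its $N\le m+2\le n+2$ points $y_x$ affinely span $\mathbb F_2^n$, so $N$ is $n+1$ or $n+2$. In the second case they have a unique affine dependency, which involves all of them by transitivity.

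An affine change of coordinates takes the points to $0,e_1,\dots,e_n$ and, if $N=n+2$, to $1^n$. Phase gates equalize the first $n+1$ amplitudes. The result is some $\eta_{n,c}$.

#### Case III: Two-signed

All lines are moving, and each $a\in\Delta$ is the control point of exactly two lines $S_a$ and $T_a$. Let their spans be $\operatorname{span}(a,b)$ and $\operatorname{span}(a,b')$. Call $b+b'$ and $b+b'+a$ the *ends* of $a$. They lie in $W^\perp$, and they are nonzero by (Pencil).

Let $\varepsilon\in\mathbb F_2$ be the symplectic product of $b$ and $b'$. It is independent of $a$, because $\Delta$ is one orbit. The ends of $a$ are orthogonal to $S_a$ and $T_a$ iff $\varepsilon=0$. By (∗), they are orthogonal to both lines at any $a'\ne a$ with $(a,a')=0$.

Now let $(a,a')=1$. Choose coordinates in which $a=\bar Z_1$ and $a'=\bar Z_2$, with $\bar X_2$ on $S_a$ and $\bar X_1$ on $S_{a'}$. Then $T_a$ contains a point $\bar X_2+\varepsilon\bar Z_2+r$, where $r$ is supported on the other qubits.

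By Eqn. (3), $R_{S_a}R_{T_a}$ negates the control of $S_{a'}$, so it maps $S_{a'}$ to $T_{a'}$. It maps $\bar X_1$ to $\bar X_1+\varepsilon(\bar Z_1+\bar Z_2)+r$. Therefore
$$\operatorname{ends}(a)=r+\varepsilon\bar Z_2+\{0,\bar Z_1\},\qquad\operatorname{ends}(a')=r+\varepsilon\bar Z_1+\{0,\bar Z_2\}.\tag{7}$$

Suppose $\varepsilon=0$. Then $r$ is an end of both $a$ and $a'$. It is fixed by $R_{S_a}$, so it is also an end of $a+a'$. For every $a''\in\Delta$, the functional $(a'',\cdot)$ vanishes on one of these three points. So $r$ is orthogonal to all lines, contrary to Lemma A.1.

Thus $\varepsilon=1$. By Eqn. (7), $a$ and $a'$ share exactly one end, and the other end of $a'$ is orthogonal to $S_a$ and $T_a$. It follows that the reflections at $a$ swap the two ends of $a$ and fix all other ends.

Let $q_1,\dots,q_N$ be all the ends. Then $\Delta$ is the edge set of a connected graph on them. The graph is invariant under the transpositions of its edges, so it is complete. The $q_j$ are mutually orthogonal, since they lie in $W^\perp$ and their differences lie in $W$.

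A nonempty sum of distinct $q_j$ is orthogonal to all lines iff it contains every $q_j$. By Lemma A.1, $\sum_jq_j=0$, and this is the only relation. The $q_j$, together with one further point from each line $S_{q_j+q_N}$, span all lines. So $\dim E\le2(N-1)$. As the $q_j$ span an isotropic subspace of dimension $N-1$, we get $n=N-1$.

Choose coordinates with $q_j=\bar Z_j$ for $j\le n$. The two controls at $q_j+q_N$ are then $\pm\hat Z_j$. Both lines have another literal that flips only bit $j$, and these two literals can be chosen to differ by a factor $\pm\mathrm iZ_j$.

Let $p(y)\in\{0,1\}$ be the parity of $y$. The two lines imply that, whenever $y_j=0$,
$$\psi(y+e_j)=c_j(-1)^{\lambda_j(y)}\,\mathrm i^{\,p(y)}\,\psi(y)$$
for some $c_j\in\{\pm1,\pm\mathrm i\}$ and some linear function $\lambda_j$. Setting the bits of $y$ from left to right gives
$$\psi(y)=\psi(0)\,\mathrm i^{\lfloor|y|/2\rfloor}\prod_jc_j^{\,y_j}(-1)^{y_j\lambda_j(y_1,\dots,y_{j-1},0,\dots,0)} .$$
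The last product is realized by phase gates and $CZ$ gates. So $\psi$ is Clifford-equivalent to $\kappa_n$. This completes the proof of Theorem 4.2. ∎

## B Proof of Theorem 4.1

**Lemma B.1.** Let $\varphi$ and $\chi$ have no stabilizer. Suppose $\varphi\otimes\chi$ satisfies a line $\{P_j\otimes Q_j\}$ that acts nontrivially on both factors. Then the $P_j$ anticommute pairwise, and the qubit they generate is pure in $\varphi$.

*Proof.* Suppose the $P_j$ commute. Then so do the $Q_j$. Let $U,V\subseteq\mathbb F_2^2$ be the possible outcomes of measuring $(P_1,P_2)$ on $\varphi$ and $(Q_1,Q_2)$ on $\chi$. Each has at least two elements, and $U+V\ne\mathbb F_2^2$ because the line is satisfied.

This forces $U$ and $V$ to be cosets of the same subgroup of order 2. So for some $j$, both $P_j$ and $Q_j$ have definite values. Both are then scalar, which is impossible in a line.

Hence the $P_j$ anticommute, as do the $Q_j$. Their expectations form two vectors of length at most 1, with inner product $-1$ by Eqn. (2). Both have length 1, which means that both qubits are pure. ∎

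*Proof of Theorem 4.1.* Choose a model and Clifford coordinates in which the model is $\varphi_1\otimes\dots\otimes\varphi_r$, with $r$ as large as possible.

First remove the one-qubit stabilizer factors, which we take to be $|0\rangle$. A nontrivial clause is the kernel of the average of a stabilizer group with at most two generators. Compressing this average to $|0\cdots0\rangle$ on the removed qubits keeps the subgroup that is diagonal there. The result is zero or a multiple of another such average. We thus obtain a 2-CNF on the remaining qubits.

By maximality of $r$, no remaining factor has a stabilizer. Neither does any tensor product of them, so all nontrivial clauses are lines.

Let $\varphi_j$ have at least two qubits. It is indecomposable, so by Lemma B.1 every line acts either only on this factor or trivially on it. We may therefore replace $\varphi_j$ by any model of the lines acting on it. By maximality of $r$, these lines form a prime formula. On at least seven qubits, apply Theorem 4.2. On at most six qubits there are finitely many satisfiable sets of lines. For each, put one model with amplitudes in $\mathbb Q(\mathrm i)$ into $\mathcal E$.

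It remains to treat the one-qubit factors. By Lemma B.1, a line restricts to $\pm X,\pm Y,\pm Z$, in some order, on each of these qubits that it touches. Every Bloch coordinate of these factors has modulus less than 1. If a line touched three or more of them, Cauchy–Schwarz on two would make the left side of Eqn. (2) smaller than 1 in modulus.

So each such line touches exactly two qubits. It is a swap up to a one-qubit Clifford gate $U$, and on product states it says $\varphi_i\propto U\varphi_j$. In a connected component of these constraints, one factor determines the others. If the gates compose to a scalar around every cycle, we can take that factor to be $|0\rangle$. Otherwise it is an eigenvector of a non-scalar Clifford gate. Adding the eigenvectors of all non-scalar one-qubit Clifford gates to $\mathcal E$ completes the proof. ∎

## C Proofs Omitted in Section 5

### C.1 Proof of Theorem 5.2

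*Upper bound.* Expand $\Rightarrow$ and push negations to the literals by De Morgan's laws. The resulting tree has at most exponential size, and its nodes can be addressed in polynomial space.

Give each node $v$ an unknown vector $\psi_v\in\mathbb C^{2^n}$. Impose $P\psi_v=\psi_v$ at a leaf $P$. At a node with children $u,u'$, impose $\psi_v=\psi_u=\psi_{u'}$ for a conjunction and $\psi_v=\psi_u+\psi_{u'}$ for a disjunction.

The assertion denotes the set of possible vectors at the root. Its dimension is the increase in rank when the equations $\psi_{\mathrm{root}}=0$ are added. The matrices have exponential size, and their entries in $\mathbb Z[\mathrm i]$ are computable in polynomial space. Rank is in uniform NC [16], so these ranks are computable in polynomial space. Finally, $A\models B$ iff $\dim(A\wedge B)=\dim A$.

*Lower bound.* Consider deterministic programs with polynomially many labels $t$ and memory bits $x_a$. Each label reads one bit $x_a$. For each value $\beta$, it has an instruction of the form "if $x_a=\beta$, add $\delta$ to $x_a$ and go to $u$", where $\delta\in\{0,1\}$ and $u\ne t$. Each instruction also carries a sign $\sigma=\pm1$.

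Use one qubit for each label and each memory bit. The clauses $Z_t\vee Z_u$ for distinct labels, together with $-\prod_tZ_t$, say that exactly one label qubit is set. For each instruction, add the clause of three commuting literals
$$Z_tZ_u\ \vee\ -(-1)^\beta Z_aZ_u^\delta\ \vee\ \sigma X_tX_uX_a^\delta .$$
On the subspace with one label set, this says that $\psi(u,x+\delta e_a)=\sigma\psi(t,x)$ whenever $x_a=\beta$. So the formula is satisfiable iff the transition graph of the program has a cycle whose signs multiply to $+1$.

Given a polynomial-space machine and an input, use the following program.

1. Overwrite the whole memory with the initial configuration and a zero counter.
2. Simulate one step and increment the counter, until the counter overflows. Halted configurations stay unchanged, and the counter is long enough for the machine to halt.
3. Return to stage 1, with sign $-1$ iff the configuration is not accepting.

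All other signs are $+1$. One step and one increment can be written as loop-free code of polynomial size. From every state, the program therefore reaches stage 1. Its transition graph has exactly one cycle, which follows the true computation and passes through stage 3 once. So the 3-CNF is satisfiable iff the machine accepts.

Unsatisfiability is entailment of $-I$, so entailment is PSPACE-hard as well. ∎

### C.2 Proof of Proposition 5.3

It is $\mathsf{C_=P}$-complete to decide whether a Boolean circuit $f$ satisfies $\sum_x(-1)^{f(x)}=0$. Assume that the circuit uses AND, XOR and constants. Let $v$ list variables for the inputs and for the outputs of the AND gates. Every wire is an affine function of $v$. Let $o(v)$ be the output wire.

An AND gate $z=xy$ is evaluated correctly iff none of the pairs
$$(z,1+x),\qquad(z,1+y),\qquad(x+z,y)$$
equals $(1,1)$. List these pairs for all AND gates, and add a pair $(v_j,0)$ for each variable. With $k$ pairs in total, this defines an injective affine map $\iota$ into $\mathbb F_2^{2k}$.

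The state $s=\sum_v(-1)^{o(v)}|\iota(v)\rangle$ is a stabilizer state, and its generators are computable in polynomial time. Let $F$ impose the two-qubit case of the first formula in Eqn. (1) on each pair. Its only model is $\eta_{2,0}^{\otimes k}$, and $\neg F$ has the form $\bigvee_j(P_j\wedge Q_j)$. Therefore $s$ satisfies $\neg F$ iff
$$\langle\eta_{2,0}^{\otimes k}|s\rangle=\sum_x(-1)^{f(x)}=0 .\qquad∎$$
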